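# Order-3 Optimality and the High-Resolution Delay Penalty in Cooperative Sequential Spectrum Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint design of sampling, quantization and sequential detection when $K\ge2$ secondary users (SUs) report to a fusion center. Each SU has unlimited memory and sends at most one $s$-bit message per time slot, and shared randomness is allowed. Observations are independent across SUs and i.i.d. in time. Their log-likelihood ratios have almost everywhere continuous densities and moments of all orders. We let the error probabilities tend to zero, with logarithms of the same order, and then let $s$ grow.

Suppose that the SUs receive no feedback and know the target error probabilities only to within a fixed factor larger than one. Then the smallest excess delay over the optimum centralized test is $(\Gamma+o(1))4^{-s}$, where $\Gamma$ is an explicit constant for each hypothesis. A single scheme attains both constants, under any prescribed positive average message rate. If the SUs know the targets exactly, the constant lies between $(1-1/K)\Gamma$ and $\Gamma$. Order-3 asymptotic optimality is attainable if and only if $s\to\infty$, however slowly, and feedback does not remove this requirement.

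## I. Introduction

In cooperative spectrum sensing, several secondary users (SUs) observe a frequency band, and a fusion center (FC) decides whether a primary user occupies it. If the FC sees all observations and they are i.i.d., the sequential probability ratio test (SPRT) has the smallest average delay under both hypotheses [2]. The control channel, however, carries only short messages. The basic design question is how much delay this restriction must add.

Veeravalli, Başar and Poor [3] found the optimum test when the sensors receive full feedback and remember only past messages. For sensors that remember their observations, Mei [4] showed that binary messages can make the ratio to the centralized delay tend to one. Fellouris and Moustakides [5] obtained a bounded excess delay in continuous time, using one-bit level-triggered sampling.

Yilmaz, Moustakides and Wang [1] treated discrete time by quantizing the overshoots. Their bound on the excess delay stays finite when messages have about $\log_2|\log\alpha|$ bits, where $\alpha$ is the error probability. The overshoot can also be encoded in the transmission time [6], if the timing resolution grows. Bounded excess delay has also been studied for change detection [7] and for networks without an FC [8].

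Two questions remain open in [1]. That paper defines order-3 optimality, meaning an excess delay that tends to zero, but gives no decentralized scheme that has it. It also poses the joint optimization of sampler, stopping time and decision rule, and sets it aside as too difficult.

In this paper we settle the first question and solve the second in the high-resolution limit, for i.i.d. data satisfying Assumption 1 below. When there is no feedback and the SUs know the target error probabilities only approximately, the optimum excess delay under hypothesis $\mathsf H_i$ is
$$
(\Gamma_i+o(1))\,4^{-s},
$$
with $\Gamma_i$ given in (3). Here the error probabilities tend to zero first, and then $s\to\infty$. The converse covers arbitrary event-triggered samplers with arbitrary local memory. We are not aware of an earlier result that identifies this penalty.

We use two classical tools. One is Lorden's treatment of the SPRT through a one-sided Bayes problem [13]. The other is high-resolution quantization theory [9], [10], which has been applied to fixed-sample detection [11] and to distributed computation of functions [12]. The main new task is to show that the stopping problem reduces to a weighted quantization problem for every protocol, and to find the weight.

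Section II states the problem and Section III describes the scheme. Section IV gives the performance analysis, Section V evaluates the constant in examples, and Section VI concludes. The theorems are proved in the appendices.

## II. Problem Formulation and Background

### A. Spectrum Sensing via SPRT

SU $k\in\{1,\dots,K\}$ observes vectors $y_1^k,y_2^k,\dots$ with density $f_i^k$ under $\mathsf H_i$, $i=0,1$. We write $\mathsf P_i$ and $\mathsf E_i$ for probability and expectation. The log-likelihood ratios (LLRs) are
$$
l_t^k=\log\frac{f_1^k(y_t^k)}{f_0^k(y_t^k)},\qquad L_t^k=\sum_{u\le t}l_u^k,\qquad l_t=\sum_k l_t^k,\qquad L_t=\sum_kL_t^k .
$$
The following holds throughout.

**Assumption 1.** $K\ge2$. The observations are independent across SUs and i.i.d. in time, and $f_0^k,f_1^k$ have the same null sets. Under each hypothesis, every $l_1^k$ has an almost everywhere continuous density and finite moments of all orders.

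Let $I_i^k=|\mathsf E_i[l_1^k]|$ and $\mu_i=\sum_kI_i^k$. A sequential test $(\mathcal T,\delta)$ consists of a stopping time and a decision. It must satisfy
$$
\mathsf P_0(\delta=1)\le\alpha,\qquad \mathsf P_1(\delta=0)\le\beta. \tag{1}
$$
Let $D_i(\alpha,\beta)$ be the infimum of $\mathsf E_i[\mathcal T]$ over all centralized tests satisfying (1). By [2], this is the delay of an SPRT that meets (1) with equality. Whenever $\alpha,\beta\to0$, we assume that $|\log\alpha|/|\log\beta|$ stays bounded away from $0$ and $\infty$.

### B. Decentralized Schemes

In each slot, each SU either stays silent or sends one $s$-bit message. It therefore has $N=2^s+1$ possible symbols. Its choice may be any function of its own observations so far and of a random element $\xi$, which is independent of the data and known to everyone. The FC bases $(\mathcal T,\delta)$ on the symbols and on $\xi$. Unless stated otherwise, it sends nothing back except the order to stop.

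Let $\mathcal N^k$ be the number of messages that SU $k$ sends during the test. For a prescribed average communication period $T\ge1$, we require
$$
\mathsf E_i[\mathcal N^k]\le \mathsf E_i[\mathcal T]/T\qquad\text{for all }k\text{ and }i. \tag{2}
$$
In [1] the rate is a long-run average. We average over the duration of the test because our samplers may vary with time.

A tolerance $\omega\ge1$ specifies what the SUs know about the targets. The samplers are designed for a nominal pair $(\alpha,\beta)$. A scheme is *admissible* if, for every actual pair
$$
(\alpha',\beta')\in[\alpha/\omega,\alpha]\times[\beta/\omega,\beta],
$$
it provides an FC test that meets these levels and (2) with the same samplers. Its excess delay is
$$
G_i=\sup_{(\alpha',\beta')}\big\{\mathsf E_i[\mathcal T]-D_i(\alpha',\beta')\big\}.
$$
When $\omega=1$, the SUs are tuned to the exact targets. When $\omega>1$, the FC can adjust its thresholds without reprogramming the SUs, as it can in [1].

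### C. Examples

The energy detector and the Gaussian detector of [1] satisfy Assumption 1, as does a Gaussian mean shift. We do not need the bounded-LLR assumption used in the analysis of [1]. The spectral shape detector has dependent observations and is not covered.

## III. Decentralized Sensing via Adaptive Differential Quantization

### A. Where Precision Is Needed

The SPRT can stop in favor of $\mathsf H_1$ at time $t$ only if $L_t$ is a new maximum. Equivalently, the increments read backward from $t$ must have positive partial sums. An SU sees only its own share of these increments. It should quantize most finely where this event is likely given that share.

For $i=0,1$, put
$$
X_n^k=(2i-1)\,l_n^k,\qquad S_n=\sum_{u\le n}\sum_kX_u^k,\qquad \mathcal E=\{S_n>0\text{ for all }n\ge1\}.
$$
Under $\mathsf P_i$ the walk $S_n$ has positive drift, and $\mathsf P_i(\mathcal E)>0$. Let $p_i^k$ be the density of $X_1^k$, let $Z^k=(X_2^k,X_3^k,\dots)$, and define
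$$
w_i^k(x,z)=\mathsf P_i(\mathcal E\mid X_1^k=x,\ Z^k=z).
$$
The constants in our results are
$$
\Gamma_i^k=\frac{1}{24\,\mu_i\,\mathsf P_i(\mathcal E)}\;\mathsf E_i\!\left[\Big(\int\big(p_i^k(x)\,w_i^k(x,Z^k)\big)^{1/3}dx\Big)^{3}\right],\qquad \Gamma_i=\sum_k\Gamma_i^k. \tag{3}
$$
They are positive. They are finite by Hölder's inequality and the moment assumption.

For each $i$ and $k$, let $\pi_*(\cdot\mid z)$ be the probability density proportional to $(p_i^k\,w_i^k(\cdot,z))^{1/3}$. Let $\pi_0(x)$ be the probability density proportional to $1/(1+\lfloor x\rfloor^2)$.

Fix $\epsilon\in(0,1/2)$ and an integer $m\ge1$, and divide the line into cells of length $\Delta=2^{-m}$. For a context $\mathbf j\in\mathbb Z^m$, take the conditional expectation of $\pi_*(\cdot\mid Z^k)$ given
$$
(\lfloor X_2^k/\Delta\rfloor,\dots,\lfloor X_{m+1}^k/\Delta\rfloor)=\mathbf j,
$$
and average it over each cell. Call the result $\bar\pi_m(\cdot\mid\mathbf j)$. Where $\pi_*$ or $\bar\pi_m$ is undefined, use $\pi_0$. The density of quantization points will be
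$$
\pi_m(x\mid\mathbf j)=(1-2\epsilon)\,\bar\pi_m(x\mid\mathbf j)+\epsilon\,\pi_0(x). \tag{4}
$$
It is constant on cells and has total mass $1-\epsilon$.

### B. Operations at Each SU

Fix $\gamma\in(0,1/T)$ and set
$$
Y=\lceil N^{1/8}\rceil,\qquad \eta=\frac1{\lceil N^{1/2}\rceil},\qquad b_1^k=(1-\gamma)\frac{I_1^k}{\mu_1}|\log\alpha|,\qquad b_0^k=(1-\gamma)\frac{I_0^k}{\mu_0}|\log\beta| .
$$
Let $[x]$ denote the point of $\eta\mathbb Z\cap[-Y,Y]$ nearest to $x$. Let $U_t^k$ be independent uniform variables on $[0,1]$, included in $\xi$. SU $k$ and the FC maintain the same reconstruction $\hat L_t^k$.

**Algorithm 1 (SU $k$).**

1. *Activation.* Stay silent until $L_t^k$ leaves $(-b_0^k,b_1^k)$. Let $b$ be the boundary crossed. Set $i=1$ if it is the upper one and $i=0$ otherwise. Send $i$ and $[L_t^k-b]$, and put $\hat L_t^k=b+[L_t^k-b]$. In every later slot, perform step 2 or step 3, using the density (4) for this $i$.
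2. *Fine message.* If $|L_{t-1}^k-\hat L_{t-1}^k|\le\eta$ and $|l_t^k|\le Y$, put
$$
x=(2i-1)l_t^k,\qquad j_t=\lfloor x/\Delta\rfloor,\qquad h_t^k=\frac{1}{N\,\pi_m(x\mid j_{t-1},\dots,j_{t-m})}.
$$
Let $\hat L_t^k$ be the point of $h_t^k(\mathbb Z+U_t^k)$ nearest to $L_t^k$. Send $j_t$ and the index of this point.
3. *Coarse message.* Otherwise send $[L_t^k-\hat L_{t-1}^k]$ and add it to the reconstruction.

In any slot without a fine message, $j_t=0$.

These messages fit into $s$ bits when $s$ is large. Given $j_t$, the FC knows an interval of length $\Delta+2\eta$ that contains $L_t^k$. This leaves at most $(\Delta+2\eta)/h_t^k+2$ candidates for $\hat L_t^k$. Summing over $j_t$ gives at most
$$
N(1-\epsilon)(1+2\eta/\Delta)+O(Y/\Delta)
$$
fine messages. There are $O(Y/\eta)=o(N)$ messages of the other two kinds.

For large $s$ we also have $h_t^k=O(Y^2/N)\le\eta$ and $K\eta\le1$. We assume this from now on.

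### C. Operations at the FC

The FC forms $\hat L_t=\sum_k\hat L_t^k$. It stops in the first slot in which all $K$ messages are fine and $\hat L_t\notin(-B,A)$. It selects $\mathsf H_1$ if $\hat L_t\ge A$ and $\mathsf H_0$ otherwise. The thresholds are chosen in Appendix A.

*Remark.* Differential quantization and subtractive dither are standard devices [10]. The first prevents errors from accumulating. The second makes each error in step 2 uniform on $[-h_t^k/2,h_t^k/2]$, independently across SUs, given the data and the earlier dithers. Step 1 is a single level-triggered sample. It plays the role of the long first stage in a multistage test [14].

## IV. Performance Analysis

**Definition 1** (following [1]). A family of admissible schemes is *order-2* asymptotically optimal if $G_0$ and $G_1$ stay bounded as $\alpha,\beta\to0$. It is *order-3* asymptotically optimal if both tend to zero.

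We write $o(1)$ for a term that vanishes as $\alpha,\beta\to0$ with $s$ fixed. We write $o_s(1)$ for a term that is independent of $\alpha,\beta$ and vanishes as $s\to\infty$. The letter $C$ denotes constants independent of $\alpha,\beta,s$.

All proofs are given for $\mathsf H_1$, and we drop the index $1$ from $\mathsf P_1,\mathsf E_1,\mu_1$. The proofs for $\mathsf H_0$ follow by changing the sign of the LLRs.

### A. Analysis of the Centralized SPRT

Let $\sigma_A=\inf\{t:L_t\ge A\}$ and $\alpha_A=\mathsf P_0(\sigma_A<\infty)$. The function $\alpha_A$ is continuous for $A>0$, and $\alpha_A\le e^{-A}$. Let $\tau_+=\inf\{t:L_t>0\}$, $H=L_{\tau_+}$ and $\kappa=\mathsf E[\tau_+]$. We use the following standard facts.

- **(F1)** $\kappa=1/\mathsf P(\mathcal E)$ and $\mathsf E[H]=\mu\kappa$. As $A\to\infty$, $\mu\mathsf E[\sigma_A]-A$ converges to a constant $\rho$, and $e^A\alpha_A\to\nu=(1-\mathsf E[e^{-H}])/\mathsf E[H]$ [16, Ch. VIII].
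- **(F2)** For every interval $J$, $\sum_t\mathsf P(L_t\in J)\le C(1+|J|)$. If $F$ is bounded, compactly supported and almost everywhere continuous, then $\sum_t\mathsf E[F(L_t-A)]\to\mu^{-1}\int F$ as $A\to\infty$ [15, Ch. XI].
- **(F3)** Consider a sum of $n$ i.i.d. variables with a density and finite variance. Let $\phi_n$ be the normal density with the same mean and variance as the sum. The probability that the sum lies in $[y,y+\ell]$ is $\ell\phi_n(y)+o(n^{-1/2})$, uniformly in $y$ [17]. The total variation distance between its law and this normal law tends to zero [18].

The first lemma expresses the loss of any stopping time as a sum of penalties for wrong actions. It is a quantitative form of the Bayes optimality of the one-sided SPRT; compare [13].

**Lemma 1.** *Let $\lambda=1/(\mu\nu)$. There is a nonincreasing function $g\ge-1$, with $g(0)=0$ and $g'(0)=-\kappa$, such that for every $A>0$ and every stopping time with $\mathsf E[\mathcal T]<\infty$,*
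$$
\mathsf E[\mathcal T]-\mathsf E[\sigma_A]+\lambda e^A\big(\mathsf P_0(\mathcal T<\infty)-\alpha_A\big)=R_A(\mathcal T), \tag{5}
$$
*where*
$$
R_A(\mathcal T)=\mathsf E\Big[g^+(L_{\mathcal T}-A)+\sum_{0\le t<\mathcal T}g^-(L_t-A)\Big].
$$

*Proof.* Let $\tau_x=\inf\{t\ge0:x+L_t\ge0\}$ and
$$
V(x)=\mathsf E\big[\tau_x+\lambda e^{-x-L_{\tau_x}}\big],\qquad W(x)=\lambda e^{-x}-V(x).
$$
Let $0=H_0<H_1<\cdots$ be the successive record values of $L_t$. By (F1), $\lambda(1-\mathsf E[e^{-H}])=\kappa$. Hence passing from a position $y$ to the next record lowers the expected sum of elapsed time and $\lambda e^{-\text{position}}$ by $\kappa(e^{-y}-1)$. Summing over the records with negative position gives
$$
W(x)=\kappa\sum_{j\ge0}\mathsf E\big[(e^{-x-H_j}-1)^+\big].
$$
Thus $W$ is convex and nonincreasing, vanishes on $[0,\infty)$, and has left derivative $-\kappa$ at $0$.

Define $g(x)=\mathsf E[W(x+l_1)]-1$. This is finite because $W(x)\le\lambda e^{-x}$ and $\mathsf E[e^{-l_1}]=1$. It is convex and nonincreasing, and it is differentiable because $l_1$ has a density.

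For $x<0$, the Markov property gives $V(x)=1+\mathsf E[V(x+l_1)]$, which is equivalent to $g(x)=W(x)$. Therefore $g(0)=0$, $g'(0)=-\kappa$ and $W=g^+$. For every $x$ it follows that
$$
\mathsf E[V(x+l_1)]=V(x)-1+g^-(x).
$$
We have $0\le V(x)\le C(1+x^-)$ and $\mathsf P(\inf_tL_t\le-y)\le e^{-y}$. Optional stopping therefore applies:
$$
\mathsf E[V(L_{\mathcal T}-A)]=V(-A)-\mathsf E[\mathcal T]+\mathsf E\sum_{t<\mathcal T}g^-(L_t-A).
$$
On the left, substitute $V(x)=\lambda e^{-x}-g^+(x)$ and $\mathsf E[e^{-L_{\mathcal T}}]=\mathsf P_0(\mathcal T<\infty)$. On the right, substitute $V(-A)=\mathsf E[\sigma_A]+\lambda e^A\alpha_A$. This gives (5). ∎

**Lemma 2.** *As $\alpha,\beta\to0$, the following hold.*

*(a) $\mu D_1(\alpha,\beta)=|\log\alpha|+\log\nu+\rho+o(1)$.*

*(b) Let $\alpha_A=\alpha$, and let $(\mathcal T,\delta)$ satisfy (1) with $\mathsf E[\mathcal T]<\infty$. Put $\mathcal T'=\mathcal T$ if $\delta=1$, and $\mathcal T'=\inf\{t>\mathcal T:L_t\ge2A\}$ otherwise. Then, uniformly over such tests,*
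$$R_A(\mathcal T')\le\mathsf E[\mathcal T]-D_1+o(1).$$

*(c) If $\mathsf E[\mathcal T]<\infty$, $\mathsf P_0(\mathcal T<\infty)=\alpha$ and $A\to\infty$, then*
$$\mathsf E[\mathcal T]-D_1\le R_A(\mathcal T)+o(1).$$

*Proof.* In the setting of (b), $\mathsf P_0(\mathcal T'<\infty)\le\alpha+e^{-2A}$. By the Cauchy–Schwarz inequality,
$$
\mathsf E[\mathcal T'-\mathcal T]\le C\,\mathsf E[1+A+L_{\mathcal T}^-;\ \delta=0]\le C(1+A)\beta+C\sqrt\beta=o(1).
$$
So (5) gives $0\le R_A(\mathcal T')\le\mathsf E[\mathcal T]-\mathsf E[\sigma_A]+o(1)$. The SPRT with thresholds $A$ and $-|\log\beta|$ satisfies (1), so $D_1\le\mathsf E[\sigma_A]$. This proves (b). It also shows that $D_1=\mathsf E[\sigma_A]+o(1)$, and (a) follows from (F1).

For (c), equation (5) and (F1) give
$$
\mu\mathsf E[\mathcal T]=A+\rho+1-e^A\alpha/\nu+\mu R_A(\mathcal T)+o(1).
$$
Apply $1-y\le-\log y$ with $y=e^A\alpha/\nu$, and then use (a). ∎

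### B. Analysis of Decentralized Schemes

**Theorem 1.** *Under Assumption 1, fix $T\ge1$, $\omega\ge1$ and $\epsilon_0>0$. One can choose $\epsilon$ and $m$ so that, for every sufficiently large $s$, the scheme of Section III is admissible for all small enough $\alpha,\beta$ and satisfies*
$$
\limsup_{\alpha,\beta\to0}G_i\le(\Gamma_i+\epsilon_0)\,4^{-s}\qquad\text{for both }i=0\text{ and }i=1 .
$$

*Proof.* See Appendix A. ∎

**Theorem 2.** *Under Assumption 1, every family of admissible schemes without feedback satisfies, for $i=0,1$ and every $T\ge1$,*
$$
\liminf_{\alpha,\beta\to0}G_i\ \ge\
\begin{cases}
\big(\Gamma_i-o_s(1)\big)\,4^{-s}, & \omega>1,\\[2pt]
\big(\Gamma_i-\min_k\Gamma_i^k-o_s(1)\big)\,4^{-s}, & \omega=1.
\end{cases}
$$
*The term $o_s(1)$ does not depend on the schemes.*

**Theorem 3.** *Under Assumption 1, there is a constant $c_0>0$, depending only on the observation model, with the following property. For every $s\ge1$, every family of admissible schemes satisfies*
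$$
\liminf_{\alpha,\beta\to0}G_i\ge c_0\,4^{-s},\qquad i=0,1.
$$
*This remains true if, before each slot, every SU is told all earlier observations of all SUs.*

*Proofs.* See Appendix B. ∎

**Corollary 1.** *Under Assumption 1, fix $T\ge1$ and $\omega\ge1$, and let $s$ depend on $(\alpha,\beta)$. Order-3 asymptotically optimal schemes exist if and only if $s\to\infty$. This holds with or without the feedback of Theorem 3.*

*Proof.* If $s\to\infty$, apply Theorem 1 with a number of bits that is at most $s$ and increases sufficiently slowly. If $s$ stays bounded along a subsequence, apply Theorem 3 along it. ∎

### C. Comparisons

For $\omega>1$, Theorems 1 and 2 match. The same scheme attains both $\Gamma_0$ and $\Gamma_1$, so the simultaneous optimality of the SPRT persists to this order. For $\omega=1$, the two bounds differ by a factor of at most $K/(K-1)$. Theorem 3 shows that feedback can improve only the constant.

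The bound in [1] has one term of order $|\log\alpha|/(T2^s)$ and another of order $T$. It does not tend to zero for any choice of $s$. By Theorem 1, a fixed, sufficiently large $s$ gives order-2 optimality. By Corollary 1, the message length that [1] uses for order 2 already suffices for order 3.

The constants $\Gamma_i$ do not depend on $T$, because the SUs can save their messages for the last part of the test. This relies on (2) being a constraint on the average rate. Our scheme transmits in every slot once it is active.

## V. Evaluation of the Constant

Suppose the SUs are identically distributed, with densities $p_i$ and information numbers $I_i$. As $K\to\infty$, the Chernoff bound gives $\mathsf P_i(\mathcal E)\to1$, so $w_i^k\to1$ in measure. Dominated convergence in (3) then gives
$$
\lim_{K\to\infty}\Gamma_i=\frac{1}{24I_i}\Big(\int p_i^{1/3}\Big)^3 .
$$

*Gaussian mean shift.* Here $p_i$ is normal with variance $2I_i$. The limit is $\pi\sqrt3/2\approx2.72$ under both hypotheses, at every signal-to-noise ratio (SNR).

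*Gaussian detector with SNR $x$.* The LLR is a shifted exponential variable. Its scale is $x$ under $\mathsf H_1$ and $\tilde x=x/(1+x)$ under $\mathsf H_0$. The limits are
$$
\frac{9x^2}{8\,(x-\log(1+x))}\quad\text{under }\mathsf H_1,\qquad\qquad \frac{9\tilde x^2}{8\,(\log(1+x)-\tilde x)}\quad\text{under }\mathsf H_0 .
$$
Both tend to $9/4$ as the SNR tends to zero.

## VI. Conclusion

Under Assumption 1, the optimum excess delay with $s$-bit messages decays as $4^{-s}$, and order-3 optimality is possible exactly when $s\to\infty$. Without feedback, and with approximate knowledge of the targets at the SUs, the optimum constant is given by (3).

We have not determined the exact constant when $\omega=1$ or when there is feedback. In those cases the SUs can align their quantizers with the FC threshold. The exact optimum for a fixed small $s$ also remains open.

## Appendix A

We prove Theorem 1. Put $a=|\log\alpha|$. Let $\mathcal T_A$ be the first slot in which all messages are fine and $\hat L_t\ge A$, with the SUs running indefinitely. Steps 1–4 bound $R_A(\mathcal T_A)$ uniformly over $|A-a|\le\sqrt a$.

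Write $e_t^k=L_t^k-\hat L_t^k$ and $e_t=\sum_ke_t^k$. Since $L_{\mathcal T_A}\ge A-1$, a slot $t$ contributes to $R_A(\mathcal T_A)$ only if $t\le\mathcal T_A$ and $L_t\ge A-1$. Each slot contributes at most $1+g(-1)$.

**Step 1: Large increments.** Let $v_t=\sum_k|l_t^k|$, $Q_0=0$ and $Q_t=(Q_{t-1}+v_t-Y)^+$. By induction, $|e_t^k|\le\eta+Q_t$ from the activation of SU $k$ onward.

Call slot $t$ *regular* if $Q_{t-1}=Q_t=0$, and count slots $t\le0$ as regular. In a regular slot, every previously activated SU sends a fine message.

A run of irregular slots can begin at $u$ only if $v_u>Y$. Restart the recursion from $Q_{u-1}=0$, and define
$$
\zeta_u=\min\{n\ge1:Q_{u+n-1}=Q_{u+n}=0\},\qquad \Sigma_u=\sum_{n=0}^{\zeta_u+m}v_{u+n}.
$$
These variables depend only on the increments from time $u$ onward, and they are nonincreasing in $Y$.

For $Y>\mathsf E[v_1]$, the return time of $Q$ to zero has all moments [19, Ch. 3]. After each return, the next slot is regular with probability $\mathsf P(v_1\le Y)>0$. Hence every moment of $\zeta_u$ and $\Sigma_u$ is bounded uniformly in large $s$.

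**Step 2: Activation.** Let $t_0=\lfloor(1-\gamma/2)a/\mu\rfloor$. Let $\mathcal G$ be the event that every SU is activated at its upper boundary before time $t_0-m$, and that $L_t<A-1$ for all $t\le t_0$.

Moment inequalities for random walks, together with $\mathsf P(\inf_tL_t^k\le-b_0^k)\le e^{-b_0^k}$, give $\mathsf P(\mathcal G^c)=O(a^{-p})$ for every $p$.

Let $n\ge2a/\mu$. If $\mathcal T_A>2n$, then one of the following occurs:

- For some $t\ge n$, either $L_t<A+1$ or some $L_t^k<b_1^k$.
- The interval $(n,2n]$ has no regular slot, so that $\zeta_u\ge n$ for some $u\le n+1$.

Each has probability $O(n^{-p})$ for every $p$, so $\mathsf E[\mathcal T_A^2]=O(a^2)$. By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes $o(1)$ to $R_A(\mathcal T_A)$. On $\mathcal G$, only slots $t>t_0$ contribute.

**Step 3: Slots affected by a large increment.** Call $t$ *clean* if $t-m,\dots,t$ are all regular. A contributing slot that is not clean lies in $[u,u+\zeta_u+m]$, where $u\le\mathcal T_A$, slot $u-1$ is regular, and $v_u>Y$.

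On $\mathcal G$ we then have
$$
A-1-\Sigma_u\le L_{u-1}\le A+1.
$$
The upper bound follows from the definition of $\mathcal G$ if $u-1\le t_0$. Otherwise it holds because the FC did not stop at $u-1$.

The triple $(v_u,\zeta_u,\Sigma_u)$ is independent of $L_{u-1}$. Summing over $u$ and using (F2), these slots contribute at most
$$
C\,\mathsf E\big[(\zeta_1+m+1)(\Sigma_1+3);\ v_1>Y\big]\le C\,\mathsf P(v_1>Y)^{1/2}=N^{-2}o_s(1).
$$

**Step 4: Clean slots.** On $\mathcal G$, a clean slot $t$ with $t_0<t\le\mathcal T_A$ contributes only if $L_t-A$ lies between $0$ and $e_t$. Its contribution is then $|g(L_t-A)|$. The FC did not stop in the previous $m$ slots, so in this case
$$
L_t-L_{t-n}\ge-2K\eta,\qquad n=1,\dots,m. \tag{6}
$$
In such a slot the steps $h_t^k$ are fixed functions of the last $m+1$ increments. Given the data and the earlier dithers, $e_t$ has the law of $e=\sum_kh_t^k\tilde U^k$, where the $\tilde U^k$ are independent and uniform on $[-\frac12,\frac12]$.

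The expected contribution of slot $t$ is therefore at most $\mathsf E[F(L_t-A)]$, where
$$
F(y)=|g(y)|\;\mathbb 1\{y\text{ lies between }0\text{ and }e\}\;\mathbb 1\{v_t\le Y\text{ and (6) holds}\}.
$$
The random function $F$ and the last $m+1$ increments are independent of $L_{t-m-1}$. By (F2) and dominated convergence, the sum over $t$ converges to $\mu^{-1}\mathsf E\int F$.

Since $|e|\le K\eta$, the integral of $|g|$ between $0$ and $e$ is at most $(\kappa+o_s(1))e^2/2$. The conditional mean of $e^2$ is $\sum_k(h_t^k)^2/12$. Read the increments backward from $t$, and let $\pi_m^k$ denote the density (4) for SU $k$, evaluated at $X_1^k$ and its context. Combining Steps 2–4 gives
$$
\limsup_{\alpha,\beta\to0}\ \sup_{|A-a|\le\sqrt a}R_A(\mathcal T_A)\le\frac1{N^2}\Big(\frac{\kappa}{24\mu}\sum_k\mathsf E\big[(\pi_m^k)^{-2};\ S_1,\dots,S_m>0\big]+o_s(1)\Big). \tag{7}
$$

**Step 5: Choice of $m$ and $\epsilon$.** By martingale convergence, $\bar\pi_m\to\pi_*$ almost everywhere as $m\to\infty$. Also $(\pi_m^k)^{-2}\le(\epsilon\pi_0(X_1^k))^{-2}$, which is integrable. The $k$th expectation in (7) therefore converges to a limit that is at most
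$$
\frac{\mathsf E\big[\pi_*(X_1^k\mid Z^k)^{-2};\ \mathcal E\big]}{(1-2\epsilon)^{2}}=\frac1{(1-2\epsilon)^2}\,\mathsf E\Big[\Big(\int\big(p_1^k\,w_1^k(\cdot,Z^k)\big)^{1/3}\Big)^3\Big].
$$
Recall that $\kappa=1/\mathsf P(\mathcal E)$. For small $\epsilon$, large $m$ and large $s$, the right side of (7) is thus at most $(\Gamma_1+\epsilon_0)4^{-s}$. One choice of $\epsilon$ and $m$ serves both hypotheses.

**Step 6: Thresholds.** The probability $\mathsf P_0(\mathcal T_A<\infty)=\mathsf E[e^{-L_{\mathcal T_A}}]$ is continuous in $A$, because the dithered reconstructions have no atoms. At $A=a+\sqrt a$ it is at most $e^{1-A}<\alpha/\omega$.

At $A=a-\sqrt a$, equations (5) and (7) give $\mu\mathsf E[\mathcal T_A]\le A+C$. By Jensen's inequality and Wald's identity, the probability is then at least $e^{-A-C}>\alpha$.

So for every target $\alpha'\in[\alpha/\omega,\alpha]$, some $A$ in this range gives $\mathsf P_0(\mathcal T_A<\infty)=\alpha'$. Choose $B$ symmetrically. The two-sided test meets both error constraints and has $\mathcal T\le\mathcal T_A$. Lemma 2(c) now gives the required bound on $G_1$.

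**Step 7: Message rate.** We have $\mathsf E[\mathcal T]=(1+o(1))a/\mu$. By the law of large numbers, the mean activation time of each SU is at least $(1-\gamma+o(1))a/\mu$. The FC cannot stop before every SU is active. Hence $\mathsf E[\mathcal N^k]\le(\gamma+o(1))\mathsf E[\mathcal T]$, and (2) holds because $\gamma<1/T$. ∎

## Appendix B

We prove Theorems 2 and 3. The parameter $\epsilon$ here is unrelated to that of Section III.

The LLR is sufficient. We may therefore represent $y_t^k$ as a function of $l_t^k$ and an independent uniform variable, using the same function under both hypotheses. Including these uniform variables in $\xi$ can only help a scheme.

The symbol of SU $k$ at time $t$ is then $q_t^k(l_t^k)$, where $q_t^k$ takes at most $N$ values. Without feedback, $q_t^k$ is determined by $\xi$ and the past of SU $k$. With feedback, it is determined by the $\sigma$-field $\mathcal F_{t-1}$ generated by $\xi$ and all increments before time $t$.

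Fix $\epsilon>0$ and let $\varphi(y)=\min\{y^+,\epsilon\}$. Let $X^1,\dots,X^K$ be the increments of one slot, with sum $X$. For maps $q=(q^1,\dots,q^K)$, let $\mathcal Q$ be the $\sigma$-field generated by the $q^k(X^k)$, and define
$$
r(q,a)=\mathsf E\min\big\{\mathsf E[\varphi(a-X)\mid\mathcal Q],\ \mathsf E[\varphi(X-a)\mid\mathcal Q]\big\}.
$$
This is the least expected penalty for deciding from the symbols whether $X$ exceeds $a$. It is at most $\epsilon$, and it does not increase when $\mathcal Q$ is refined.

Fix $0<\theta<b$, let $M_t=\max_{u\le t}L_u-L_t$, and define
$$
\Psi(A)=\mathsf E\sum_{t\ge1}r(q_t,A-L_{t-1})\;\mathbb 1\{M_{t-1}+\theta\le A-L_{t-1}\le b\}.
$$
Here the samplers run indefinitely, so $\Psi$ does not depend on the FC test. Finally, let $\kappa_\epsilon=\inf_{0<|y|\le\epsilon}|g(y)|/|y|$. It is positive and tends to $\kappa$ as $\epsilon\to0$.

**Lemma 3.** *With or without feedback, every FC test with error probabilities at most $(\alpha_A,\beta)$ satisfies*
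$$
\Psi(A)\le\Big(\frac1{\kappa_\epsilon}+\frac{\epsilon\, C_b}{g(-\theta)}\Big)\big(\mathsf E[\mathcal T]-D_1(\alpha_A,\beta)\big)+o(1),
$$
*where $C_b$ depends only on $b$ and the model.*

*Proof.* We may assume $\mathsf E[\mathcal T]<\infty$. Take $\mathcal T'$ from Lemma 2(b). On $\{\mathcal T\ge t\}$, and given $\mathcal F_{t-1}$, the event $\{\mathcal T'=t\}$ is determined by the current symbols. Also $g^+(y)\ge\kappa_\epsilon\varphi(-y)$ and $g^-(y)\ge\kappa_\epsilon\varphi(y)$. The terms of $\Psi(A)$ with $t\le\mathcal T$ therefore sum to at most $R_A(\mathcal T')/\kappa_\epsilon$.

A nonzero term with $t>\mathcal T$ requires $L_{\mathcal T}\le A-\theta$ and $L_{t-1}\in[A-b,A]$. By the strong Markov property and (F2), these terms sum to at most
$$
\epsilon\, C_b\,\mathsf P(L_{\mathcal T}\le A-\theta)\le\epsilon\, C_b\big(\beta+R_A(\mathcal T')/g(-\theta)\big).
$$
Lemma 2(b) completes the proof. ∎

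The next lemma converts the decision penalty into a sum of separate quantization errors. The cells of the quantizers may be arbitrary measurable sets.

**Lemma 4.** *Fix $\Lambda>0$ and $\mathcal K\subset\{1,\dots,K\}$. Suppose that $q^k$ takes at most $N$ values for $k\in\mathcal K$ and is the identity otherwise. For each $k\in\mathcal K$ there is a set $\mathcal C^k$ of at most $N$ points, depending only on $q^k$, with the following property. Put*
$$
d^k(x)=\min\{N\operatorname{dist}(x,\mathcal C^k),\Lambda\}^2 .
$$
*Then, for every interval $[a_1,a_2]$,*
$$
\mathsf E\Big[\mathbb 1\{a_1+\epsilon\le X\le a_2-\epsilon\}\sum_{k\in\mathcal K}d^k(X^k)\Big]\le(2+o_s(1))\,N^2\int_{a_1}^{a_2}r(q,a)\,da+o_s(1).
$$
*The terms $o_s(1)$ depend only on $s,K,\epsilon,\Lambda$.*

*Proof.* Write $\bar r$ for the integral, and $\mathcal W$ for the event inside the indicator.

Call a cell of $q^k$ *tight* if the conditional law of $X^k$ on it gives mass at least $1-1/N$ to some interval $[j\epsilon/(2K),(j+2)\epsilon/(2K)]$, $j\in\mathbb Z$. Assign to the cell the first such interval. Place in $\mathcal C^k$ the mean of $X^k$ conditioned on both the cell and the interval, and let $\sigma_k^2$ be the corresponding variance. The cells of an identity map are tight, with variance zero.

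We split the expectation into three parts.

*(i) Some observed cell is not tight.* Let $X'$ be a conditionally independent copy of $X$ given $\mathcal Q$, and put $\epsilon_1=\epsilon/(4K)$. Since $\min\{u,v\}\ge uv/\epsilon$ for $u,v\in[0,\epsilon]$,
$$
r(q,a)\ge\frac1{2\epsilon}\mathsf E\big[\varphi(a-X)\varphi(X'-a)+\varphi(a-X')\varphi(X-a)\big].
$$
On $\mathcal W\cap\{|X-X'|>\epsilon_1\}$, the bracket integrates over $[a_1,a_2]$ to at least $\epsilon_1^3/6$.

A cell that is not tight gives mass less than $1-1/N$ to every interval of length $2\epsilon_1$. Conditioning on the other coordinates of $X'$ shows that $\mathsf P(|X-X'|>\epsilon_1\mid\mathcal Q,X)\ge1/N$ in this case. Thus
$$
\mathsf P(\mathcal W,\ \text{some cell is not tight})\le 12\,\epsilon\,\epsilon_1^{-3}N\bar r .
$$
Since $\sum_kd^k\le K\Lambda^2$, this part contributes $o_s(1)N^2\bar r$.

*(ii) All cells are tight, and the sum of their intervals lies in $[a_1,a_2]$.* This sum is an interval of length $\epsilon$. Given $\mathcal Q$, all $X^k$ lie in their intervals with probability at least $(1-1/N)^K$, and they remain independent when conditioned on this event.

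For any bounded variable $\tilde X$, splitting the integral at its mean gives
$$
\int\min\{\mathsf E(a-\tilde X)^+,\ \mathsf E(\tilde X-a)^+\}\,da=\tfrac12\operatorname{Var}(\tilde X). \tag{8}
$$
The conditional contribution to $\bar r$ is therefore at least $\frac12(1-1/N)^K\sum_k\sigma_k^2$. On the other hand, $\mathsf E[d^k(X^k)\mid\mathcal Q]\le N^2\sigma_k^2+\Lambda^2/N$. So this part contributes at most
$$2(1-1/N)^{-K}N^2\bar r+K\Lambda^2/N.$$

*(iii) All cells are tight, but the sum of their intervals is not contained in $[a_1,a_2]$.* Then $\mathcal W$ forces some $X^k$ outside its interval. This part contributes at most $K^2\Lambda^2/N$. ∎

We also need a truncated version of the Panter–Dite bound [9]. For an integrable function $p\ge0$, let
$$
\Pi_{N,\Lambda}(p)=\inf_{|\mathcal C|\le N}\int p(x)\min\{N\operatorname{dist}(x,\mathcal C),\Lambda\}^2\,dx .
$$

**Lemma 5.** *If $\int p^{1/3}<\infty$, then*
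$$\lim_{\Lambda\to\infty}\ \liminf_{N\to\infty}\ \Pi_{N,\Lambda}(p)\ge\frac1{12}\Big(\int p^{1/3}\Big)^3.$$

*Proof.* Fix $v>0$. Let $m_\Lambda(u)$ be the average of $\min\{y,\Lambda\}^2$ over $y\in[0,u/2]$, and put
$$
\psi(z)=\inf_{u>0}\{z\,m_\Lambda(u)+v/u\},\qquad z\ge0 .
$$
The function $\psi$ is $\Lambda^2$-Lipschitz, and $\psi(0)=0$.

First let $p$ be a step function with $n_0$ breakpoints, and add these points to $\mathcal C$. A gap of length $u/N$ between consecutive points contributes
$$
(u/N)\,p\,m_\Lambda(u)\ge(u/N)\,\psi(p)-v/N.
$$
There are at most $N+n_0$ gaps, so $\liminf_N\Pi_{N,\Lambda}(p)\ge\int\psi(p)-v$. Both sides are $\Lambda^2$-Lipschitz in the $L^1$ norm, so the inequality holds for every integrable $p\ge0$.

Now $m_\Lambda(u)=u^2/12$ for $u\le2\Lambda$, and $m_\Lambda(u)\ge\Lambda^2/3$ otherwise. Hence $\psi(z)$ increases to $3(z/12)^{1/3}(v/2)^{2/3}$ as $\Lambda\to\infty$. Use monotone convergence and take $v=\frac16(\int p^{1/3})^3$. ∎

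### Proof of Theorem 2

**Step 1: Averaging over the threshold.** Let $\alpha_{A_0}=\alpha$, and fix $\ell>2\epsilon$. We bound $\int_{A_0}^{A_0+\ell}\Psi(A)\,dA$ from below, allowing $q_t^k$ to be the identity for $k\notin\mathcal K$.

In slot $t$, the offset $A-L_{t-1}$ ranges over an $\mathcal F_{t-1}$-measurable interval. This interval is empty unless $L_{t-1}\in[A_0-b,A_0+\ell]$. By (F2), the expected number of such slots is bounded. Applying Lemma 4 conditionally on $\mathcal F_{t-1}$ and summing over $t$ gives
$$
(2+o_s(1))N^2\int_{A_0}^{A_0+\ell}\Psi(A)\,dA+o_s(1)\ \ge\ \sum_{k\in\mathcal K}\sum_t\mathsf E\big[d_t^k(l_t^k)\,\mathbb 1\{L_t\in J\}\,\mathbb 1_{\mathcal B_t}\big], \tag{9}
$$
where $J=[A_0+\epsilon,A_0+\ell-\epsilon]$ and
$$
\mathcal B_t=\{l_t\le b-\epsilon,\ \ L_t-L_{t-n}\ge\theta+\epsilon\text{ for }1\le n\le t\}.
$$
The function $d_t^k$ is bounded by $\Lambda^2$. It depends only on $\xi$ and the past of SU $k$.

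**Step 2: An SU cannot tell when $L_t\in J$.** Let
$$
\mathcal E'=\{S_1\le b-\epsilon,\ \ S_n\ge\theta+\epsilon\text{ for all }n\ge1\}.
$$
Define $\tilde w^k$ as $w_1^k$ was defined, with $\mathcal E'$ in place of $\mathcal E$, and put
$$
\Phi^k=\mathsf E\big[\Pi_{N,\Lambda}\big(p_1^k\,\tilde w^k(\cdot,Z^k)\big)\big].
$$
We claim that the $k$th inner sum in (9) has lower limit at least $|J|\Phi^k/\mu$ as $A_0\to\infty$.

For $t>m$, let $\mathcal B_{t,m}$ be $\mathcal B_t$ with the conditions for $n>m$ removed. By (F2), this replacement changes the sum by at most
$$
C\Lambda^2\sum_{n>m}\mathsf P(S_n<\theta+\epsilon).
$$
This tends to zero as $m\to\infty$, because $\mathsf E[e^{-l_1/2}]<1$.

The variable $\sum_{j\ne k}L_{t-m}^j$ is independent of $\xi$, of all data of SU $k$, and of the last $m$ increments. Here we use $K\ge2$. Let $\phi_t$ be its approximating normal density, which has Lipschitz constant $O(1/t)$. By (F3),
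$$
\mathsf E\big[d_t^k(l_t^k)\,\mathbb 1\{L_t\in J\}\,\mathbb 1_{\mathcal B_{t,m}}\big]=|J|\,\mathsf E\big[\phi_t(A_0-L_{t-m}^k)\,d_t^k(l_t^k)\,\mathbb 1_{\mathcal B_{t,m}}\big]+o(t^{-1/2}), \tag{10}
$$
uniformly over schemes.

Condition on $\xi$ and on the data of SU $k$ up to time $t-m$. Read the last $m$ increments backward, and extend this sequence by independent copies. The set $\mathcal C_t^k$ is then a function of $Z^k$, and $\mathcal B_{t,m}$ contains $\mathcal E'$. Hence the conditional expectation of $d_t^k(l_t^k)\mathbb 1_{\mathcal B_{t,m}}$ is at least $\Phi^k$.

Using (F3) again, (10) is at least
$$
\Phi^k\,\mathsf P(L_{t-m}\in J)+o(t^{-1/2}).
$$
Sum over $|t-A_0/\mu|\le z\sqrt{A_0}$, and discard the remaining terms, which are nonnegative. The errors sum to $o(1)$. By (F3) applied to $L_t$, the probabilities sum to a quantity whose limit tends to $|J|/\mu$ as $z\to\infty$. Letting $z\to\infty$ and then $m\to\infty$ proves the claim.

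Now let $s\to\infty$ and then $\Lambda\to\infty$ in (9). Fatou's lemma and Lemma 5 give, uniformly over schemes,
$$
\liminf_{s\to\infty}\ \liminf_{\alpha,\beta\to0}\ \frac{N^2}{\ell}\int_{A_0}^{A_0+\ell}\Psi(A)\,dA\ \ge\ \frac{\ell-2\epsilon}{24\mu\ell}\sum_{k\in\mathcal K}\mathsf E\Big[\Big(\int\big(p_1^k\,\tilde w^k(\cdot,Z^k)\big)^{1/3}\Big)^3\Big]. \tag{11}
$$

**Step 3: The case $\omega>1$.** Take $\ell<\log\omega$ and $\mathcal K=\{1,\dots,K\}$. By (F1), for small $\alpha$ we have $\alpha_A\in[\alpha/\omega,\alpha]$ for all $A\in[A_0,A_0+\ell]$. For each such $A$, the scheme provides an FC test with the same samplers. Lemma 3 therefore gives, uniformly in $A$,
$$
\Psi(A)\le\Big(\frac1{\kappa_\epsilon}+\frac{\epsilon\, C_b}{g(-\theta)}\Big)G_1+o(1). \tag{12}
$$
Combine (11) and (12). Let $\epsilon\to0$, and then let $\theta\to0$ and $b\to\infty$. The weight $\tilde w^k$ increases to $w_1^k$. Monotone convergence, $\kappa=1/\mathsf P(\mathcal E)$ and $N^2/4^s\to1$ give the first bound of the theorem.

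**Step 4: The case $\omega=1$.** Now (12) is available only at $A=A_0$. Fix $j$, and let $\Psi_j\le\Psi$ be obtained by replacing every $q_t^j$ with the identity. We claim that
$$
\sup_{A\in[A_0,A_0+1]}|\Psi_j(A)-\Psi_j(A_0)|\to0. \tag{13}
$$

Let $n=\lfloor\sqrt{A_0}\rfloor$. In the definition of $\Psi_j(A)$, omit the terms with $t\le n$, and take the running maximum only over times $u\ge n$. This changes nothing unless $\max_{u\le n}L_u\ge A_0-b$, an event of probability $O(A_0^{-p})$ for every $p$. The expectation changes by at most $\epsilon(n+C_b)$ times this probability, which is $o(1)$.

The modified sum depends on $A$ and on the first $n$ increments of SU $j$ only through $A-L_n^j$. Thus
$$
\Psi_j(A)=\mathsf E[F(A-L_n^j)]+o(1),
$$
where $0\le F\le\epsilon C_b$ by (F2). By the total variation statement in (F3), shifting $L_n^j$ by at most $1$ changes this expectation by $o(1)$. This proves (13).

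Apply (11) to $\Psi_j$, with $\ell=1$ and $\mathcal K=\{k:k\neq j\}$. Together with (13), and (12) at $A_0$, the limits of Step 3 give the constant $\Gamma_1-\Gamma_1^j$. Choosing the $j$ with the smallest $\Gamma_1^j$ completes the proof. ∎

### Proof of Theorem 3

Each $l_1^k$ has positive mean. Its density is therefore positive and continuous at some point $x_k>0$. Choose $\epsilon>0$ and $c_1>0$ so that both of the following hold:

- The density of $X^1$ is at least $c_1$ on $J=[x_1,x_1+\epsilon]$.
- The density of $X-X^1$ is at least $c_1$ within distance $\epsilon$ of $\sum_{k\ge2}x_k$.

Put $\theta=\sum_kx_k$ and $b=\theta+\epsilon$, and let $a\in[\theta,b]$.

Reveal $X^2,\dots,X^K$, which does not increase $r(q,a)$. Keep only the outcomes in which both $X^1$ and $a-\sum_{k\ge2}X^k$ lie in $J$. Let $J_1,\dots,J_N$ be the intersections of the cells of $q^1$ with $J$. A uniform variable on a set of measure $u$ has variance at least $u^2/12$. So (8) and convexity give
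$$
r(q,a)\ge\frac{c_1^2}{24}\sum_{n=1}^N|J_n|^3\ge\frac{c_1^2\epsilon^3}{24N^2}.
$$
This bound holds for every $q$, so it also holds under feedback.

In $\Psi(A)$, keep only the slots with $M_{t-1}=0$ and $A-L_{t-1}\in[\theta,b]$. By the renewal theorem for the record values, their expected number tends to $\epsilon/\mathsf E[H]$. Hence
$$
\liminf_{A\to\infty}\Psi(A)\ge\frac{c_1^2\epsilon^4}{24\,\mathsf E[H]\,N^2}.
$$
Lemma 3 with $\alpha_A=\alpha$, together with $N\le2^{s+1}$, proves the theorem. ∎
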